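# Where Constrained Agglomerative Clustering Stops: Tight Average-Case Results for Dead-Ends

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under cannot-link constraints, an agglomerative algorithm may reach a dead-end, where no two clusters can be joined although a feasible clustering with fewer clusters exists. Dead-ends have been exhibited in examples and experiments, but the level at which they typically occur has not been determined. We determine it up to constant factors for $n$ instances with independent random distances and $m$ random constraints. The results cover all $m$ from $n^{2/3}$ to $n^2$, apart from polylogarithmic margins. Complete linkage stops with $\Theta(\sqrt{m/\log n})$ clusters, which is nearly the worst outcome of any sequence of joins. Single linkage stops with $\Theta(m^{3/4}/\sqrt n)$ clusters. We also show that single linkage can stop with $\Omega(n^{1/4})$ clusters when the constraints come from two class labels and 99% of nearest neighbors share a label.

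## 1 Introduction and motivation

A **cannot-link** (CL) constraint requires two instances to lie in different clusters [12]. Such constraints are easy to add to agglomerative clustering: one joins the closest pair of clusters whose union violates no constraint, as in Figure 1. Davidson and Ravi [3] observed that this algorithm can stop prematurely. For example, with constraints derived from the two labels of the Heart data set, their dendrograms ended with between 3 and 15 clusters.

> **Input:** A set $S$ of $n$ instances, their distances, and a graph $H$ of CL-constraints.
>
> **Note:** Two clusters *conflict* if an edge of $H$ joins them. The distance between two clusters is the smallest distance between their instances under *single linkage*, and the largest under *complete linkage*.
>
> 1. Start with $n$ singleton clusters.
> 2. **while** some two clusters do not conflict, merge the closest such pair.

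Figure 1: Agglomerative clustering under CL-constraints

This paper asks how many clusters typically remain when the algorithm stops, and whether the linkage matters. The final clusters conflict pairwise, so $m$ constraints leave at most $\sqrt{2m}+1$ of them. One might expect a typical run to end near this bound or near the optimum. Table 1 shows that complete linkage does the former, while single linkage has an exponent of its own.

| Sequence of joins | Final number of clusters | $m=n$ | $m=n^{3/2}$ |
|---|---|---|---|
| Best possible | $O(m/n+\log n)$ | $O(\log n)$ | $O(n^{1/2})$ |
| **Single linkage** (Theorem 3.1) | $\Theta(m^{3/4}/\sqrt n)$ | $\Theta(n^{1/4})$ | $\Theta(n^{5/8})$ |
| **Complete linkage** (Theorem 4.1) | $\Theta(\sqrt{m/\log n})$ | $n^{1/2-o(1)}$ | $n^{3/4-o(1)}$ |
| Worst possible | $O(\sqrt m)$ | $O(n^{1/2})$ | $O(n^{3/4})$ |

Table 1: The top level of the dendrogram for random distances and $m$ random CL-constraints. The first row follows by coloring $H$ greedily.

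Section 2 reviews earlier work. Section 3 defines the model and states the result for single linkage, whose proof is in the Appendix. Section 4 treats complete linkage, and Section 5 treats constraints generated from labels.

Throughout, $L=\ln n$ and $n$ is sufficiently large. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. "With high probability" means with probability $1-o(1)$.

## 2 Previous work and contributions of this paper

Klein et al. [6] used instance-level constraints in hierarchical clustering by modifying the distances. Davidson and Ravi [3] enforced the constraints exactly and introduced dead-ends. Later work has modeled constraints on dendrograms by Horn formulas [4] and has applied agglomeration under CL-constraints to image segmentation [1, 13]. To our knowledge, none of this work determines the typical final number of clusters.

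A clustering at which the algorithm can stop is a complete coloring of $H$, so its size lies between the chromatic and achromatic numbers of $H$. Both extremes have been studied for random graphs [2, 8]. They do not say which coloring a given linkage finds.

The closest mathematical work is by Logan, Molloy and Prałat [7]. In our terms, they study single linkage with random distances when $H$ is a clique on $k$ instances. They show that the largest final cluster changes from size $n-o(n)$ to size $o(n)$ near $k=n^{1/3}$. The number of final clusters in their setting is always $k$, so there are no dead-ends. They also propose, without analysis, the process with arbitrary forbidden sets. Merle and Normand [9] study a related process in which large clusters stop merging altogether.

This paper makes three contributions. First, it determines the order of the number of final clusters, and of the sum of their squared sizes, for single linkage under random constraints. Second, it determines the order of the number of final clusters for complete linkage. Third, it shows that the single-linkage lower bound persists when the constraints and distances both reflect two true classes.

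We borrow three ideas. The comparison of large clusters with a Pólya urn appears in [7]. In our setting the urn also gains new colors and merges old ones. Proposition A.5 adapts a standard argument that many medium-sized components soon coalesce (see, for example, [11]). Section 5 uses the second-moment comparison of planted and unplanted models, as in Mossel, Neeman and Sly [10].

## 3 Dead-ends under single linkage

### 3.1 Overview

Consider four instances with constraints $ab$, $bc$ and $cd$. The clustering $\{a,c\},\{b,d\}$ is feasible. If $a$ and $d$ are closest, however, the algorithm joins them and stops with three clusters. This section measures the accumulated effect of such joins on a large random input.

### 3.2 Random inputs: definitions and terminology

**Definition 3.1** *In the **random model** with parameters $n$ and $p$, each pair of instances is a CL-constraint with probability $p$, and its distance is exponential with mean $n$. All these choices are independent.*

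Both linkages use only the order of the distances. Thus any continuous distribution gives the same results, including the uniform distribution on $[1,2]$, which yields a metric. We assume that
$$n^{-4/3}L^{20}\le p\le L^{-8}. \tag{1}$$
The number of constraints is then $m=(1+o(1))n^2p/2$ with high probability.

Conflicts persist under merging. Single linkage is therefore equivalent to scanning the pairs in order of distance and merging the clusters of the two instances unless they conflict. We regard distance as time, and say that a pair **arrives** at the time equal to its distance.

### 3.3 The level of the dead-end

**Theorem 3.1** *Assume (1) and let $\kappa=np^{3/4}$. For every $\xi>0$ there is a constant $\Lambda$ such that, for all large $n$, single linkage in the random model has the following properties with probability at least $1-\xi$.*

- *(a) The number of final clusters lies between $\kappa/\Lambda$ and $\Lambda\kappa$.*
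- *(b) The sum of their squared sizes lies between $n^2/(\Lambda\kappa)$ and $\Lambda n^2/\kappa$.*
- *(c) At time $t^*=1+L^{-1/2}$ there are already at least $\kappa/\Lambda$ pairwise conflicting clusters.*

By (b), no final cluster contains a constant fraction of the data. By (c), the order of the dead-end is forced by the closest $(1+o(1))n/2$ pairs, and no later change of linkage can repair it.

The proof is long and is given in the Appendix. Informally, the exponent arises as follows. Two clusters are likely to conflict once both have size $s=p^{-1/2}$. Near time 1 the arrived pairs form a nearly critical random graph, which has about $ns^{-3/2}=\kappa$ components of this size.

These components hold only about a $p^{1/4}$ fraction of the instances. If they stopped growing, as in [9], one would expect about $n/s=n\sqrt p$ final clusters. The proof shows that they instead grow at balanced rates. This keeps them small enough to absorb the remaining clusters before many of those become large.

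## 4 Dead-ends under complete linkage

### 4.1 Overview

For complete linkage, one variable can represent both the distance and the constraint of a pair. Give the pairs independent uniform values $u(x,y)\in[0,1]$. Let the pairs with $u\le p$ be the constraints, and order the others so that closer pairs have larger values. The distances of constrained pairs never affect the algorithm, so this is equivalent to Definition 3.1.

The **similarity** of two clusters is the smallest value of a pair joining them. The algorithm merges the two most similar clusters as long as their similarity exceeds $p$. The similarities of successive merges decrease. Let $K(\theta)$ be the number of clusters after all merges of similarity greater than $\theta$. We bound $K(\theta)$ from above at all scales, and use these bounds to bound $K(p)$ from below.

### 4.2 Upper and lower bounds

Let $\theta_k=2^{r-k}p$ for $0\le k\le r$, where $r$ is chosen so that $1/2<\theta_0\le1$.

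**Lemma 4.1** *Under (1), with high probability, for all $0\le k\le r$,*
$$K(\theta_k)\le\max\{20n\sqrt{\theta_k/L},\ (2/3)^kn\}.$$

**Proof:** Fix $\theta=\theta_k$ with $k<r$. Call a pair *low* if its value is at most $\theta$. Condition on the set of low pairs and on the values of all other pairs. This determines the $K=K(\theta)$ current clusters, while the low values remain independent and uniform on $[0,\theta]$. By the Chernoff bound we may assume that there are at most $n^2\theta$ low pairs.

Suppose $K^2>200n^2\theta/L$, so that $K\ge n^{1/3}$. Fix $\lceil K/3\rceil$ of the clusters. They form at least $K^2/20$ pairs of clusters, and on average such a pair is joined by at most $L/10$ low pairs.

If all the chosen clusters remain unchanged down to $\theta/2$, then every two of them have similarity at most $\theta/2$. For two clusters joined by $e$ low pairs this has probability $1-2^{-e}$, independently over pairs of clusters. By convexity of $2^{-e}$, the probability that all remain unchanged is at most $\exp(-K^2n^{-1/10}/20)$.

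There are at most $2^K$ choices of clusters. Hence, except with probability $\exp(-n^{1/3})$, fewer than $K/3$ clusters remain unchanged, which gives $K(\theta/2)\le2K/3$. So with high probability, for all $k<r$,
$$K(\theta_{k+1})\le\max\{20n\sqrt{\theta_{k+1}/L},\ \tfrac23K(\theta_k)\}.$$
Since $2/3<1/\sqrt2$, the lemma follows by induction. ■

**Lemma 4.2** *With high probability, every merge of clusters of sizes $a$ and $b$ has similarity at most $4L/(ab)$.*

**Proof:** Specify the first $k$ merges and fix the values of all pairs inside the resulting clusters. This fixes the similarities of those merges. The specified merges occur exactly when, at each step, every competing pair of clusters has smaller similarity. That is a decreasing event in the remaining independent values.

The event that two given resulting clusters, of sizes $a$ and $b$, have similarity above $y$ is increasing. By Harris's inequality [5], increasing and decreasing events of independent variables are nonpositively correlated. The conditional probability of this event is therefore at most $e^{-yab}$. Take $y=4L/(ab)$ and sum over at most $n$ steps and $n^2$ pairs of clusters. ■

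**Theorem 4.1** *Under (1), complete linkage in the random model stops with $\Theta(n\sqrt{p/L})$ clusters with high probability.*

**Proof:** We have $(2/3)^r\le Cp^{0.58}$ and $p^{0.08}\le L^{-1/2}$. Lemma 4.1 therefore gives the upper bound.

A merge of sizes $a$ and $b$ adds $2ab$ to the sum of squared cluster sizes. At most $K(\theta_k)$ merges have similarity in $(\theta_{k+1},\theta_k]$. By the two lemmas, the final sum of squares is at most
$$n+16nL+\sum_{k<r}\frac{16L\,K(\theta_k)}{\theta_k}\le Cn\sqrt{L/p}+CnLp^{-0.42}\le Cn\sqrt{L/p}.$$
By the Cauchy–Schwarz inequality this sum is at least $n^2/K(p)$, which gives the lower bound. ■

## 5 Constraints generated from labels

In the experiments of [3], the constraints come from class labels, and the distances carry information about those labels. We now show that the single-linkage lower bound survives both features.

**Definition 5.1** *In the **labeled model** with parameter $\eta\in[0,1)$, the instances receive independent uniform labels $\ell_x\in\{-1,1\}$. Given the labels, the pair $xy$ is a CL-constraint with probability $p(1-\ell_x\ell_y)$, and its distance is exponential with rate $(1+\eta\ell_x\ell_y)/n$, all independently.*

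The two label classes always form a feasible clustering. An instance has the same label as its nearest neighbor with probability $(1+\eta)/2+o(1)$.

**Theorem 5.1** *Fix $\eta$, and assume (1) and $\limsup np<1-\eta^2$. For every $\xi>0$ there is a constant $\Lambda$ such that, for all large $n$, single linkage in the labeled model stops with at least $np^{3/4}/\Lambda$ clusters with probability at least $1-\xi$.*

**Proof:** The event in Theorem 3.1(c) depends only on $H$ and the distances truncated at $t^*$. Let $R$ be the likelihood ratio of these data in the labeled model with respect to the random model.

Take two independent labelings $\ell,\ell'$ and put $\zeta_x=\ell_x\ell'_x$. Expand $\mathbb E R^2$ under the random model as an average over $\ell,\ell'$. The constraint indicator of $xy$ contributes the factor $1+\zeta_x\zeta_y\,p/(1-p)$. If the two labelings give $xy$ the rates $\alpha$ and $\alpha'$, its truncated distance contributes
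$$\int_0^{t^*}n\alpha\alpha'e^{-(\alpha+\alpha'-1/n)t}\,dt+e^{-(\alpha+\alpha'-1/n)t^*}=1+\zeta_x\zeta_y\frac{t^*\eta^2}{n}+O(n^{-2}).$$
Let $\beta=np+t^*\eta^2$, so that $\limsup\beta<1$. With $Z$ a standard normal variable,
$$\mathbb E R^2\le C\,\mathbb E\exp\Big(\frac{\beta}{2n}\Big(\sum_x\zeta_x\Big)^2\Big)=C\,\mathbb E\cosh^n\big(Z\sqrt{\beta/n}\big)\le\frac{C}{\sqrt{1-\beta}}.$$
By Cauchy–Schwarz, an event of probability $\xi'$ in the random model that depends only on these data has probability $O(\sqrt{\xi'})$ in the labeled model. Apply this to the failure of Theorem 3.1(c), with $\xi'$ small enough. ■

**Example:** Take $\eta=0.98$ and $np=0.02$. There are about $n/100$ constraints, two clusters suffice, and about 99% of the instances share the label of their nearest neighbor. Single linkage nevertheless stops with $\Omega(n^{1/4})$ clusters.

## 6 Conclusions

We have determined where the algorithm of Figure 1 stops on random inputs, for two standard linkages.

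- Dead-ends are typical, and they can exceed the smallest feasible number of clusters by a polynomial factor.
- The linkage changes the exponent. Complete linkage ends with $\Theta(p^{-1/4}/\sqrt{\log n})$ times as many clusters as single linkage.
- For single linkage, correct constraints and highly informative distances do not prevent dead-ends.

The constants in Theorem 3.1 depend on the failure probability, and we have not shown that the number of clusters divided by $np^{3/4}$ converges. Densities outside (1), low-dimensional Euclidean data, and the centroid and average linkages remain open.

## Appendix A: Proof of Theorem 3.1

The proof has two interdependent parts. While the large clusters are balanced, few new ones appear (Section A.4). While few new ones appear, the large clusters stay balanced (Section A.5). A stopping time lets us combine the two.

### A.1 Notation and transition rates

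Put $h=p^{1/4}$, $s=h^{-2}$, $t_0=1-h$ and $T=3L$. Then
$$h\le L^{-2},\qquad \kappa=nh^3\ge L^{15},\qquad \kappa s=hn,\qquad \kappa s^2=n/h,\qquad p(hn)^2=\kappa^2 .$$

A cluster is **heavy** if its size is at least $s$, and **light** otherwise. At any time, $M$ is the total size of the heavy clusters, $Q$ is the sum of their squared sizes, and $\Phi=Q/M^2$. The sum of the squared sizes of all clusters is $Q_{\rm all}$.

Let $G_t$ be the graph of pairs that have arrived by time $t$. Every cluster at time $t$ is connected in $G_t$, and a component of $G_t$ containing no constraint is a cluster.

Two current clusters are **blocked** if a pair joining them has already arrived, and **open** otherwise. An arrival between open clusters is a **test**. It succeeds if they merge and fails otherwise. Let $J(t)$ count the failed tests up to time $t$. The earliest arrival between two blocked clusters was a failed test. Thus blocked clusters conflict, and there are at most $J$ blocked pairs.

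The *history* consists of the arrivals and test outcomes so far.

**Proposition A.1** *Given the history, two open clusters of sizes $a$ and $b$ are tested at rate $ab/n$, and are free of conflict with probability $(1-p)^{ab}$.*

**Proof:** None of the $ab$ pairs joining them has arrived, and the distances are memoryless. No earlier test depended on the constraints among these pairs, since such a test would have left the two clusters blocked. ■

In particular, two clusters produce failed tests at rate at most $pa^2b^2/n$. Also, there are at most $n^2$ tests. So, except with probability $n^{-3}$,
$$\text{every merge of sizes } a,b \text{ has } ab\le 5L/p. \tag{2}$$

We divide $[t_0,T]$ into phases. In this appendix, $r$ is the least integer with $2^rh\ge1$. For $0\le i\le r$ put
$$t_i=1+(2^i-2)h,\qquad \sigma_i=(i+1)^24^{-i}s .$$
Phase $i$ is $[t_i,t_{i+1})$ for $i<r$, and phase $r$ is $[t_r,T]$. Let $\lambda_i=1$ for $i<r$, and $\lambda_r=L$. Note that $\sigma_0=s$, $\sigma_i\le\sigma_{i-1}\le4\sigma_i$, $r+1\le L$ and $\lambda_i\le2^{i/2}$.

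Let $I(t)=t-1-\ln t$. For $t$ in phase $i$,
$$t-t_0\le3\lambda_i2^ih,\qquad e^{-\sigma_iI(t)}\le Ce^{-(i+1)^2/16}. \tag{3}$$
The second bound holds because $t-1\ge2^{i-1}h$ for $i\ge2$, and $I(1+y)\ge y^2/4$ for $0\le y\le1$.

### A.2 Estimates for the unconstrained graph

Let $\nu_a(t)=na^{-5/2}e^{-aI(t)}$, let $\Gamma_t(v)$ be the component of $v$ in $G_t$, and let $g$ be the least integer with $2^g\ge L$.

**Proposition A.2**

- *(a) Let $t$ be in phase $i$ and $a,b\le4\sigma_i$. The expected number of components of $G_t$ of size $a$ is at most $C\nu_a(t)$. The expected number of ordered pairs of distinct components of sizes $a,b$ is at most $C\nu_a(t)\nu_b(t)$.*
- *(b) For an absolute constant $c_0>0$, the following event $\Omega_0$ holds with high probability: for each $0\le j\le g$, at least $c_0\kappa8^j$ clusters at time $t_0$ have size at least $4^{-j}s$.*
- *(c) $\mathbb E\,Q_{\rm all}(t_0)\le n/h$ and $\mathbb E\,J(t_0)\le C\kappa$.*
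- *(d) For all $t,\sigma>0$, $\ \mathbb E\min\{1,|\Gamma_t(v)|/\sigma\}\le C((t-1)_++\sigma^{-1/2})$.*

**Proof:** (a) We have $a\le n^{2/3}$ and $|t-1|\sigma_i^2/n\le C/\kappa$. By Stirling's formula, the expected number of tree components of size $a$ is
$$\binom na a^{a-2}(e^{t/n}-1)^{a-1}e^{-\frac tn\left(a(n-a)+\binom a2\right)}=\Theta\Big(\frac{\nu_a(t)}{t}e^{(t-1)a^2/2n}\Big)=\Theta\Big(\frac{\nu_a(t)}t\Big).$$
The number of connected graphs on $a$ labeled vertices with $a-1+k$ edges is at most $C^ka^{a-2+3k/2}$ [2, Chapter 5]. So components with $k$ extra edges contribute at most $(CL/\kappa)^k$ times as much as trees. Summing over $k$ proves the first claim.

The expectation for ordered pairs is the product of the two individual expectations and the factor
$$e^{tab/n}\binom{n-a}{b}\Big/\binom nb\le e^{(t-1)ab/n}. \tag{4}$$
This factor is bounded.

(b) Let $Z_j$ count the tree components of $G_{t_0}$ that contain no constraint and have size in $[4^{-j}s,\,2\cdot4^{-j}s]$. Here $4^{-j}s\ge1$ and $I(t_0)\le h^2$. A set of at most $2s$ instances contains no constraint with probability at least $c$. Hence $\mathbb EZ_j\ge c\kappa8^j$. The factor (4) applies to these components too and is at most 1, so $\operatorname{Var}Z_j\le\mathbb EZ_j$. Apply Chebyshev's inequality and sum over $j$.

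(c) The size $|\Gamma_t(v)|$ is stochastically dominated by the total progeny $Y$ of a Poisson$(t)$ branching process. For $t<1$, $\mathbb EY=1/(1-t)$ and $\mathbb EY^3=(1+2t)/(1-t)^5$. The first claim follows.

For the second, separate equal from distinct components, conditioning on the first component in the latter case. For $t\le t_0$ this gives
$$\mathbb E\,Q_{\rm all}(t)^2\le\frac{3n}{(1-t)^5}+\frac{n^2}{(1-t)^2}\le\frac{Cn^2}{(1-t)^2}.$$
Failures occur at rate at most $pQ_{\rm all}^2/n$. Integrating gives $\mathbb EJ(t_0)\le Cpn/h=C\kappa$.

(d) The number $y=1-\mathbb Ee^{-Y/\sigma}$ satisfies $-\ln(1-y)=1/\sigma+ty$. Hence $y^2/2\le1/\sigma+(t-1)y$, and $y\le2(t-1)_++\sqrt{2/\sigma}$. Now use $\min\{1,x\}\le2(1-e^{-x})$. ■

### A.3 Marks and a stopping time

A set of instances is **clean** if no edge of $G_{t_0}$ leaves it. At time $t_0$, give a mark to each cluster that is heavy or not clean. A merged cluster inherits the marks of its parts. During phase $i$, an unmarked cluster receives a new mark as soon as its size is at least $\sigma_i$.

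Thus all heavy clusters are marked, and unmarked clusters are clean and smaller than $\sigma_i$. Let $N(t)$ be the number of marks issued by time $t$. Let $Q_{\rm un}$ be the sum of the squared sizes of the unmarked clusters. In phase $i$ put $W=\sum_v\min\{1,z_v/\sigma_i\}$, where $z_v$ is the size of the cluster of $v$.

Fix a constant $A\ge1$. Constants written $C_A$, and all $o(\cdot)$ terms, may depend on $A$. Constants written $C$ do not. Put $M_j=c_02^{j-1}hn$ for $j\ge0$. On $\Omega_0$ we have $M(t_0)\ge c_0hn$.

If $\Omega_0$ fails, let $\tau=t_0$. Otherwise let $\tau$ be the first time in $[t_0,T]$ at which one of the following holds, or $T$ if there is no such time:

- **(S1)** $\Phi>A/\kappa$.
- **(S2)** $W>A(i+1)^22^ihn$, where $i$ is the current phase.
- **(S3)** $N>\kappa L^{1/4}$.
- **(S4)** $J>\kappa L^8$ and $M<M_g$.

At any time before $\tau$ in phase $i$,
$$Q_{\rm all}\le2A^3(i+1)^44^i\,\frac nh,\qquad Q_{\rm un}\le A(i+1)^42^{-i}\,\frac nh,\qquad Q_{\rm all}\le\frac{LM^2}{\kappa}. \tag{5}$$
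The first bound follows from $M\le W$ and $Q_{\rm all}\le\Phi M^2+sW$. The second follows from $Q_{\rm un}\le\sigma_iW$. The third follows from $Q_{\rm all}\le\Phi M^2+Q_{\rm un}+Ns^2$ and $M^2/\kappa\ge c_0^2n/h$.

Throughout phase $i<r$, we have $W\le\sum_v\min\{1,|\Gamma_{t_{i+1}}(v)|/\sigma_i\}$. This sum has expectation at most $C2^ihn$ by Proposition A.2(d). In phase $r$, (S2) is impossible since $W\le n$. Markov's inequality gives
$$\Pr[\text{(S2) ever holds}]\le\sum_i\frac{C}{A(i+1)^2}\le\frac CA. \tag{6}$$

### A.4 Few marks are issued

We first show that, before $\tau$, the constraints make a small clean set only boundedly more likely to stay isolated.

**Proposition A.3** *Let $t$ be in phase $i$, let $U$ be a fixed set of $u\le4\sigma_i$ instances, and let $E$ be an event determined by the distances inside $U$. Then*
$$\Pr[E,\ \tau\ge t,\ U\text{ is clean and is a union of clusters at time }t]\le C_A\Pr[E]\,e^{-u(n-u)t/n}.$$

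**Proof:** Run the algorithm on $S\setminus U$ alone. Let $z'_v(x)$ be the size of the cluster of $v$ at time $x$ in this auxiliary run, and put
$$w_v=\frac un\int_{t_0}^tz'_v(x)\,dx .$$
Let $F$ be the event that $\sum_vz'_v(x)\le2A^3(i+1)^44^in/h$ for all $x\in[t_0,t)$. It depends only on the data inside $S\setminus U$. On the event in the proposition, the auxiliary run agrees with the real run outside $U$ up to time $t$, so $F$ holds by (5).

On $F$, the bound (3) and the inequality $\max_v(z'_v)^2\le\sum_vz'_v$ give
$$\max_vw_v\le\frac{C_A\lambda_i(i+1)^4}{\sqrt\kappa}\le1,\qquad pu\sum_vw_v\le C_A\lambda_i(i+1)^82^{-i}\le C_A. \tag{7}$$

Let $V$ be the set of instances outside $U$ that have a constraint to $U$. For $v\notin U$, let $\rho_v$ be the first time in $[t_0,t]$ at which the auxiliary cluster of $v$ meets $V$, or $t$ if there is none.

On the event in the proposition, no pair joining $v$ to $U$ arrives before $\rho_v$. An arrival by time $t_0$ would contradict cleanness, and an arrival in $(t_0,\rho_v)$ would cause a merge across the boundary of $U$.

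Condition on $H$ and on the distances inside $U$ and inside $S\setminus U$. The probability of no such arrival is
$$\exp\Big(-\frac un\sum_{v\notin U}\rho_v\Big)\le e^{-u(n-u)t/n}\exp\Big(\sum_{v\in V}w_v\Big).$$
Here we used that at most $\sum_{v\in V}z'_v(x)$ instances lie in auxiliary clusters meeting $V$ at time $x$.

Finally, average over the constraints between $U$ and $S\setminus U$. Each $v$ lies in $V$ independently with probability at most $pu$. By (7), on $F$ the average of the last factor is at most
$$\prod_v\big(1+pu(e^{w_v}-1)\big)\le\exp\Big(2pu\sum_vw_v\Big)\le C_A.\qquad ■$$

**Proposition A.4** *We have $\mathbb E\,N(\tau)\le C_A\kappa$. Moreover, the probability that $\tau=T$ and an unmarked cluster remains at time $T$ is $o(1)$.*

**Proof:** Apply Proposition A.3 with $E$ the event that $G_t[U]$ is connected. Then $\Pr[E]e^{-u(n-u)t/n}$ is exactly the probability that $U$ is a component of $G_t$. So, on $\tau\ge t$, the expected number of clean clusters of size $a\le4\sigma_i$ is at most $C_A\nu_a(t)$.

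Similarly, let $E$ say that $G_t[U]$ has exactly two prescribed components. It follows that, on $\tau\ge t$, the expected number of open pairs of unmarked clusters of sizes $a,b$ is at most $C_A\nu_a(t)\nu_b(t)$.

Marks are issued in three ways.

1. At time $t_0$ there are at most $Q_{\rm all}(t_0)/s^2+2J(t_0)$ marks. This has expectation at most $C\kappa$.

2. At the start of phase $i\ge1$, the unmarked clusters with size in $[\sigma_i,\sigma_{i-1})$ are marked. By (3), their expected number on $\tau\ge t_i$ is at most
$$C_An\sigma_i^{-3/2}e^{-(i+1)^2/16}\le C_A\kappa8^ie^{-(i+1)^2/16}.$$

3. During phase $i$, two unmarked clusters may merge to reach size $\sigma_i$. Before $\tau$, the expected rate of such merges is at most
$$C_Ane^{-\sigma_iI(t)}\sum_{a,b<\sigma_i\le a+b}(ab)^{-3/2}\le\frac{C_An}{\sigma_i}e^{-(i+1)^2/16}.$$
To bound the sum, assume by symmetry that $a\ge\sigma_i/2$, and note that each $b$ allows at most $b+1$ values of $a$. By (3), the phase contributes at most $C_A\kappa\lambda_i8^ie^{-(i+1)^2/16}$ marks in expectation.

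Summing over $i$ proves the first claim. The probability in the second claim is at most $C_A\sum_a\nu_a(T)=o(1)$, since $I(T)\ge2L$. ■

By Markov's inequality, (S3) holds at $\tau$ with probability $o(1)$.

### A.5 The heavy clusters grow and stay balanced

Let $\tau_j$ be the minimum of $\tau$ and the first time $t\ge t_0$ at which $M\ge M_j$.

**Proposition A.5** *For $0\le j\le g$, $\mathbb E(\tau_j-t_0)\le C2^jh$. Moreover, (S4) holds at $\tau$ with probability $o(1)$.*

**Proof:** On $\Omega_0$, choose $\lceil c_0\kappa8^j\rceil$ clusters of size at least $4^{-j}s$ at time $t_0$. Their union has size at least $2M_j$. Before $\tau_j$, the light clusters meeting this union therefore have total size $\mu\ge M_j$.

The sum of the size products over pairs of these light clusters is at least $\mu(\mu-s)/2\ge M_j^2/4$. Blocked pairs account for at most $Js^2\le L^8n/h=o(M_j^2)$ of this sum. A test between light clusters succeeds with probability at least $(1-p)^{1/p}\ge1/4$.

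Hence merges among clusters meeting the union occur at rate at least $M_j^2/(32n)$ before $\tau_j$. There can be at most $c_0\kappa8^j$ such merges, so
$$\mathbb E(\tau_j-t_0)\le32nc_0\kappa8^j/M_j^2\le C2^jh .$$

Before $\tau_g$, the third bound in (5) shows that failures occur at rate at most $(p/n)(LM_g^2/\kappa)^2\le CL^6h^2n$. With Proposition A.2(c), this gives $\mathbb EJ(\tau_g)\le CL^7\kappa$. If (S4) holds at $\tau$, then $\tau_g=\tau$ and $J(\tau_g)>\kappa L^8$. This has probability $O(1/L)$. ■

**Proposition A.6** *$\mathbb E[\Phi(\tau)\mathbf 1_{\Omega_0}]\le(C+o(1))/\kappa$, where $C$ does not depend on $A$.*

**Proof:** All expectations are restricted to $\Omega_0$. By Proposition A.2(c), $\mathbb E\Phi(t_0)\le C/\kappa$.

Three kinds of merges in $(t_0,\tau]$ change $\Phi$. Below, $M$ and $Q$ denote the values just before the merge.

- Two light clusters form a heavy cluster of size $b<2s$. Then $\Delta\Phi\le b^2/(M+b)^2$.
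- Two heavy clusters of sizes $a,b$ merge. Then $\Delta\Phi=2ab/M^2$.
- A heavy cluster of size $a$ **absorbs** a light cluster of size $b$. Since $Q+2bQ/M\le\Phi(M+b)^2$,
$$\Delta\Phi\le\frac{b^2}{(M+b)^2}+\frac{2b(a-Q/M)}{(M+b)^2}. \tag{8}$$

Each term $b^2/(M+b)^2$ is at most $2s\big(\frac1M-\frac1{M+b}\big)$. These terms telescope to at most $2s/M(t_0)\le C/\kappa$. It remains to bound the merges of heavy clusters and the last term of (8).

When bounding sums of terms $2ab/M^2$ we may assume (2). There are at most $n$ such terms, each at most 2, so the failure of (2) contributes at most $2n^{-2}=o(1/\kappa)$ to the expectation.

*Merges of heavy clusters.* Consider those made while $M_{j-1}\le M<M_j$, where $j\ge1$. Each heavy cluster present at $t_0$ or formed from two light clusters contributes at least $s$ to $M$. So there are at most $M_j/s\le C\kappa2^j$ such merges.

Suppose $j\le g$. Tests between heavy clusters occur at rate at most $M_j^2/n$ before $\tau_j$. By Proposition A.5, their expected number is at most $C\kappa8^j$. A test with $y=pab>2j$ contributes at most $ye^{-y}\le2je^{-2j}$, in expectation, to the sum of $pab$ over merges. Therefore
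$$\mathbb E\sum pab\le Cj\kappa2^j+Cj\kappa8^je^{-2j}\le Cj\kappa2^j .$$
Since $pM_{j-1}^2\ge c\kappa^24^j$, the expected contribution to $\Phi$ is at most $Cj2^{-j}/\kappa$.

For $j>g$, (2) bounds the contribution by $CL2^{-j}/\kappa$. Since $2^g\ge L$, the total over all $j$ is at most $C/\kappa$.

*Regular absorptions.* Put $D=\kappa/L^5$. A light cluster is **regular** if it is blocked with fewer than $D$ heavy clusters. Before $\tau$, those heavy clusters have total size at most $\sqrt{DQ}\le M/L^2$.

A regular cluster of size $b$ is absorbed by an open heavy cluster of size $a$ at a rate proportional to $a(1-p)^{ab}$. The factor $(1-p)^{ab}$ decreases in $a$. Thus, summing over the heavy clusters open with the given cluster, the mean size of the absorbing cluster is
$$\frac{\sum a^2(1-p)^{ab}}{\sum a(1-p)^{ab}}\le\frac{\sum a^2}{\sum a}\le(1+2L^{-2})\frac QM .$$
It follows that the sum of $2b\big(a-(1+2L^{-2})Q/M\big)/(M+b)^2$ over regular absorptions has nonpositive drift, and hence nonpositive expectation at $\tau$. What remains of the last term of (8) sums to at most
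$$\frac{4A}{L^2\kappa}\sum\frac b{M+b}\le\frac{4A}{L^2\kappa}\ln n=o(1/\kappa).$$

*Irregular absorptions.* By (2), each contributes at most $10L/(pM^2)$ through the last term of (8). An irregular cluster $B$ can be charged to at least $D$ earlier failed tests, each having one side contained in $B$ and the other side outside $B$. Absorbed light clusters are pairwise disjoint, so each failed test is charged at most twice. There are three cases.

1. *$M<M_g$.* Since (S4) has not yet occurred, there are at most $2\kappa L^8/D=2L^{13}$ such absorptions. They contribute at most $CL^{14}/\kappa^2=o(1/\kappa)$.

2. *$M\ge M_g$ and $B$ is marked.* Disjoint marked clusters carry distinct marks. Since (S3) has not yet occurred, there are at most $\kappa L^{1/4}$ such absorptions. They contribute at most $10\kappa L^{5/4}/(pM_g^2)\le CL^{-3/4}/\kappa$.

3. *$B$ is unmarked.* Then $B$ is clean, so each test charged by $B$ occurred after $t_0$. At the time of that test, its side in $B$ was unmarked and $M$ was no larger. The total contribution is thus at most $20L/D$ times the sum of $1/(pM^2)$ over failed tests in $(t_0,\tau]$ with an unmarked side. These tests occur at rate at most $pQ_{\rm un}Q_{\rm all}/n$. By (3) and (5), the expected contribution is at most
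$$\frac{20L}D\,\mathbb E\int_{t_0}^\tau\frac{Q_{\rm un}Q_{\rm all}}{nM^2}\,dt\le\frac{CAL^7}{\kappa^2}\sum_{i=0}^r\lambda_i(i+1)^4\le\frac{CAL^{12}}{\kappa^2}=o(1/\kappa).$$

Adding the bounds proves the proposition. ■

### A.6 Completing the proof

Call the run **good** if $\Omega_0$ holds and none of (S1)–(S4) holds at any time in $[t_0,T]$. By Proposition A.6 and Markov's inequality, the probability that $\Omega_0$ holds and (S1) holds at $\tau$ is at most $C/A+o(1)$. Together with (6) and Propositions A.2(b), A.4 and A.5, this shows that the run is good with probability at least $1-C/A-o(1)$. Choose $A$ so that $C/A<\xi/3$.

**Upper bound in (a).** Choose a constant $A'$ with $C_A/A'<\xi/3$, where $C_A$ is from Proposition A.4. Outside an event of probability $\xi/3+o(1)$, a good run has $N(T)\le A'\kappa$ and no unmarked cluster at time $T$. There are then at most $A'\kappa$ clusters from time $T$ onward.

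**Part (c) and the lower bound in (a).** By Proposition A.5, $\mathbb E(\tau_g-t_0)\le CLh\le C/L$. Hence $\tau_g\le t^*$ with high probability. In a good run this means that $M(t^*)\ge c_0Lhn/2$.

At time $t^*$ there are at most $\kappa L^{1/4}$ heavy clusters. Those of size less than $s\sqrt{5L}$ have total size at most $\sqrt5L^{3/4}hn\le M/2$. By Cauchy–Schwarz, the number of clusters of size at least $s\sqrt{5L}$ is at least
$$\frac{(M/2)^2}{Q}\ge\frac{\kappa}{4A}.$$
Any two of them are either blocked, or open and in conflict with conditional probability at least $1-n^{-5}$ by Proposition A.1. So they conflict pairwise with high probability, and they end in different final clusters.

**Part (b).** The lower bound follows from the upper bound in (a) by Cauchy–Schwarz. In a good run, $Q_{\rm all}(T)\le An^2/\kappa+sn=(A+h)n^2/\kappa$. At most $A'\kappa$ merges follow time $T$. By (2), they add at most $10A'\kappa L/p=10A'Lh^2n^2/\kappa=o(n^2/\kappa)$.

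All these conclusions hold together with probability at least $1-2\xi/3-o(1)$. Taking $\Lambda=\max\{4A,A'\}$ proves Theorem 3.1. ■

## References

[1] A. Bailoni et al., "GASP, a Generalized Framework for Agglomerative Clustering of Signed Graphs and its Application to Instance Segmentation", arXiv:1906.11713, 2019.

[2] B. Bollobás, *Random Graphs*, 2nd edition, Cambridge University Press, 2001.

[3] I. Davidson and S. S. Ravi, "Using Instance-Level Constraints in Agglomerative Hierarchical Clustering: Theoretical and Empirical Results", *Data Mining and Knowledge Discovery*, Vol. 18, 2009, pp. 257–282.

[4] S. Gilpin and I. Davidson, "Incorporating SAT Solvers into Hierarchical Clustering Algorithms: An Efficient and Flexible Approach", *Proc. KDD 2011*.

[5] T. E. Harris, "A Lower Bound for the Critical Probability in a Certain Percolation Process", *Proc. Cambridge Philosophical Society*, Vol. 56, 1960, pp. 13–20.

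[6] D. Klein, S. D. Kamvar and C. D. Manning, "From Instance-Level Constraints to Space-Level Constraints: Making the Most of Prior Knowledge in Data Clustering", *Proc. ICML 2002*, pp. 307–314.

[7] A. Logan, M. Molloy and P. Prałat, "A Variant of the Erdős–Rényi Random Graph Process", arXiv:1806.10975, 2018.

[8] C. McDiarmid, "Achromatic Numbers of Random Graphs", *Mathematical Proceedings of the Cambridge Philosophical Society*, Vol. 92, 1982.

[9] M. Merle and R. Normand, "Self-Organized Criticality in a Discrete Model for Smoluchowski's Equation", arXiv:1410.8338, 2014.

[10] E. Mossel, J. Neeman and A. Sly, "Reconstruction and Estimation in the Planted Partition Model", *Probability Theory and Related Fields*, Vol. 162, 2015, pp. 431–461.

[11] O. Riordan and L. Warnke, "Achlioptas Process Phase Transitions Are Continuous", *Annals of Applied Probability*, Vol. 22, 2012, pp. 1450–1464.

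[12] K. Wagstaff and C. Cardie, "Clustering with Instance-Level Constraints", *Proc. ICML 2000*, pp. 1103–1110.

[13] S. Wolf, A. Bailoni, C. Pape, N. Rahaman, A. Kreshuk, U. Köthe and F. A. Hamprecht, "The Mutex Watershed and its Objective: Efficient, Parameter-Free Graph Partitioning", arXiv:1904.12654, 2019.
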